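\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Cum}{Cum}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\title{\textbf{Elementary Identification of the non-Gaussian Dimension in Structural Linear Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a possibly non-fundamental SVARMA model, the numbers of structural shocks that are (i) skewed, (ii) non-mesokurtic, and (iii) at least one of the two are the ranks of three matrices formed from higher-order spectra of the reduced-form errors \citep{cabello}. We give a short proof of this result that never computes those spectra. Filtering an argument of a cumulant spectrum is a row operation, so the errors can be exchanged for the structural shocks in every argument but one. Independence then leaves exactly one row for each shock to be counted. The proof uses neither Kronecker algebra nor the all-pass property, and it determines the row spaces as well as the ranks.
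\end{abstract}

\section{Introduction}

Second moments of macroeconomic data do not determine the shocks that drive them. The traditional remedy is to add restrictions suggested by economic theory (see \citealp{sims,bq}). Statistical identification relies on independence and non-Gaussianity instead. In a causal structural VAR it tolerates one Gaussian shock (see \citealp{comon,lms}), whereas the results that leave the location of the roots unrestricted ask every shock to be non-Gaussian (see \citealp{cht,gmr,velasco}). One would therefore like to count the non-Gaussian shocks before estimating the structural model.

Several tools exist when the shocks are mixed statically. \citet{notv} test for the dimension of the non-Gaussian subspace, and \citet{maxand} brings their tests to structural VARs. \citet{guay} reads the number of non-Gaussian shocks from the ranks of the coskewness and excess cokurtosis matrices of the reduced-form (hereafter RF) errors. More recently, \citet{junare} detects the presence of two or more Gaussian shocks with a bootstrap diagnostic.

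Without fundamentalness, the RF errors mix shocks of different dates. The main result of \citet[Proposition 3.1]{cabello} is that Guay's characterization survives if cumulants are replaced by cumulant spectra. His argument, the only one we know, has three stages. It imports the closed form of the spectrum of a vector linear process, written with Kronecker products (see \citealp{brillinger,velasco}). It then reshapes that expression into a matrix. Finally, it simplifies the Gram matrix by means of the all-pass property of the RF filter. The statement that combines third and fourth orders is given without a separate argument.

This article proves the whole proposition without any of these stages. The RF errors and the structural shocks are filters of each other, and filtering acts on the matrix of interest by row operations. We may therefore find its rows with the shocks in place of the errors, and those rows are immediate from independence. Because the argument delivers a row space, the combined statement follows by adding two subspaces. Dispensing with the all-pass stage has a further benefit: the identity obtained there is false in general, as we show by example, although the proposition is true.

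The ingredients are classical. The effect of a filter on a cumulant spectrum is in \citet[Chapter 2]{brillinger}. Recovering a transfer function from cumulants is standard in system identification (see \citealp{mendel}, and \citealp{cp} for multivariate spectra). The static description of the Gaussian subspace as the kernel of stacked cumulant matrices can be found in \citet[Appendix A]{gs}. Our contribution is the reduction by row operations, and the proof quotes only the defining properties of cumulants.

Section 2 sets out the model. Section 3 contains the complete proof and the statement. Section 4 compares the two arguments and gives the example. Section 5 concludes.

\section{Model and Assumptions}

The observable $d$-vector $\bs y_t$ is the stationary solution of the structural vector autoregressive moving-average (SVARMA) model
\begin{equation}\label{eq:model}
\bs\Phi(L)\bs y_t=\bs\Theta(L)\bs B\bs\varepsilon_t .
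\end{equation}
Here $L$ is the lag operator, $\bs B$ is real and nonsingular, and $\bs\Phi,\bs\Theta$ are real $d\times d$ matrix polynomials with $\bs\Phi(0)=\bs\Theta(0)=\bs I_d$ and
\begin{equation}\label{eq:roots}
\det\bs\Phi(z)\,\det\bs\Theta(z)\neq0\qquad\text{for } |z|=1 .
\end{equation}
Roots may lie on either side of the unit circle.

\begin{assumption}\label{as:shocks}\mbox{}
\begin{enumerate}
\item[(i)] The vectors $\bs\varepsilon_t$, $t\in\mathbb Z$, are i.i.d.;
\item[(ii)] the components $\varepsilon_{1,t},\dots,\varepsilon_{d,t}$ are mutually independent;
\item[(iii)] $\E\bs\varepsilon_t=\bs0$, $\E\bs\varepsilon_t\bs\varepsilon_t'=\bs I_d$ and $\E\|\bs\varepsilon_t\|^4<\infty$.
\end{enumerate}
\end{assumption}

Any number of the shocks may be Gaussian. These are the conditions of \citet[Assumption 2.1]{cabello}, with four moments in place of eight.

As in that paper, the RF errors $\bs u_t$ are the innovations of the fundamental representation $\tilde{\bs\Phi}(L)\bs y_t=\tilde{\bs\Theta}(L)\bs u_t$, whose polynomials equal $\bs I_d$ at zero and are nonsingular for $|z|\le1$. Put $\bs\delta=\tilde{\bs\Theta}^{-1}\tilde{\bs\Phi}\bs\Phi^{-1}\bs\Theta\bs B$. By \eqref{eq:roots}, both $\bs\delta(z)$ and $\bs\delta^{-1}(z)$ are rational without poles on the unit circle, so their Laurent coefficients there are absolutely summable. Thus
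\begin{equation}\label{eq:filters}
\bs u_t=\bs\delta(L)\bs\varepsilon_t=\sum_{j\in\mathbb Z}\bs\delta_j\bs\varepsilon_{t-j},
\qquad
\bs\varepsilon_t=\bs\delta^{-1}(L)\bs u_t .
\end{equation}
Nothing else about $\bs u_t$ enters the proof. We write $\bs b_m(\lambda)$ for column $m$ of $\bs\delta(e^{-i\lambda})$, the frequency response to shock $m$. Since this matrix is invertible, $\bs b_1(\lambda),\dots,\bs b_d(\lambda)$ are linearly independent at every $\lambda$.\footnote{Spans and ranks are over $\mathbb C$. We write $A'$ for the transpose of $A$, $A^*$ for its conjugate transpose and $\row(A)$ for its row space.}

\section{Higher-order Spectrum and its Row Space}

\subsection{Cumulants of Linear Processes}

Let $k\in\{3,4\}$ and $n=k-1$. The joint cumulant of $k$ variables is multilinear, and it vanishes when the variables split into two nonempty independent groups \citep[Theorem 2.3.1]{brillinger}. Hence, if $\kappa_{k,m}$ is the $k$-th cumulant of $\varepsilon_{m,t}$,
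\begin{equation}\label{eq:indep}
\Cum(\varepsilon_{m_1,t_1},\dots,\varepsilon_{m_k,t_k})=
\begin{cases}
\kappa_{k,m} & \text{if } m_1=\dots=m_k=m \text{ and } t_1=\dots=t_k,\\
0 & \text{otherwise.}
\end{cases}
\end{equation}
Let $S_k=\{m:\kappa_{k,m}\ne0\}$. Then $d_3=|S_3|$ counts the skewed shocks, $d_4=|S_4|$ the non-mesokurtic ones, and $d_{34}=|S_3\cup S_4|$ those with at least one of these features. Let $\mathbf v_k$ be the $d^{n}\times d$ matrix of the contemporaneous cumulants in \eqref{eq:indep}, with rows indexed by $(m_1,\dots,m_n)$ and columns by $m_k$. Then $\mathbf v_k'\mathbf v_k=\diag(\kappa_{k,1}^2,\dots,\kappa_{k,d}^2)$, which has rank $d_k$.

By a \emph{linear process} we mean a scalar process $x_t=\sum_{m,j}c_{m,j}\varepsilon_{m,t-j}$ with real, absolutely summable coefficients. Such series converge in $L^4$, so H\"older's inequality allows their cumulants to be expanded term by term.

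Fix $\lambda\in[-\pi,\pi]$ and, for each $k$, any frequencies with $\lambda_1+\dots+\lambda_n\equiv-\lambda \pmod{2\pi}$. For linear processes $x_1,\dots,x_n$, define the row vector
\begin{equation}\label{eq:R}
R_k(x_1,\dots,x_n)=\sum_{\bs h\in\mathbb Z^n}e^{-i(\lambda_1h_1+\dots+\lambda_nh_n)}\,
\Cum(x_{1,h_1},\dots,x_{n,h_n},\bs u_0'),
\end{equation}
where the cumulant is taken with each component of $\bs u_0$ in turn. The series converges absolutely. Indeed, once one term is chosen from the expansion of each of the $k$ arguments, \eqref{eq:indep} leaves at most one $\bs h$. So the sum of absolute values is at most $\max_m|\kappa_{k,m}|$ times the product of the $k$ sums $\sum|c_{m,j}|$.

By definition, the cumulant spectrum of order $k$ of the RF errors, in matrix form, is the $d^n\times d$ array $G_k^u$ whose rows are
\[
R_k(u_{a_1},\dots,u_{a_n}),\qquad a_1,\dots,a_n\in\{1,\dots,d\}.
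\]
The matrices of interest are\footnote{We omit the customary power of $2\pi$, which affects no rank. The notation $G_k^{u,2}(\lambda)$ is Cabello's. The matrix may depend on the individual $\lambda_r$ (see Section 4.2), and we prove the result for every choice of them.}
\[
G_k^{u,2}(\lambda)=(G_k^u)^*G_k^u,
\qquad
G_{34}^{u,2}(\lambda)=\begin{bmatrix}G_3^{u,2}(\lambda)\\ G_4^{u,2}(\lambda)\end{bmatrix}.
\]

\subsection{Counting the non-Gaussian Shocks}

\paragraph{Filtering is a row operation.}
Lagging $x_r$ by $j$ periods shifts the index $h_r$ in \eqref{eq:R}, and so multiplies $R_k$ by $e^{-ij\lambda_r}$. Hence, for linear processes $w_1,\dots,w_d$ and absolutely summable real $c_{a,j}$, linearity in argument $r$ and absolute convergence give
\begin{equation}\label{eq:rowop}
R_k\Big(\dots,\sum_{a,j}c_{a,j}L^jw_a,\dots\Big)
=\sum_a\Big(\sum_jc_{a,j}e^{-ij\lambda_r}\Big)R_k(\dots,w_a,\dots).
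\end{equation}
Apply this in each argument. Since $\bs u$ is a filter of $\bs\varepsilon$, every row of $G_k^u$ is a linear combination of the vectors $R_k(\varepsilon_{m_1},\dots,\varepsilon_{m_n})$. Since $\bs\varepsilon$ is a filter of $\bs u$, each of these vectors is a linear combination of the rows of $G_k^u$. They therefore span $\row(G_k^u)$.

\paragraph{Each shock leaves one row.}
Insert $\bs u_0=\sum_j\bs\delta_j\bs\varepsilon_{-j}$ in $R_k(\varepsilon_{m_1},\dots,\varepsilon_{m_n})$. By \eqref{eq:indep}, the result is zero unless $m_1=\dots=m_n=m$. In that case only the terms with $h_1=\dots=h_n=-j$ remain, and
\begin{equation}\label{eq:onerow}
R_k(\varepsilon_m,\dots,\varepsilon_m)=\kappa_{k,m}\sum_je^{-ij\lambda}(\bs\delta_j\bs e_m)'=\kappa_{k,m}\,\bs b_m(\lambda)',
\end{equation}
with $\bs e_m$ the $m$-th coordinate vector. Consequently,
\begin{equation}\label{eq:span}
\row(G_k^u)=V_k(\lambda):=\spn\{\bs b_m(\lambda)':m\in S_k\}.
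\end{equation}

For any matrix $G$, the identity $\bs x^*G^*G\bs x=\|G\bs x\|^2$ shows that $G^*G$ and $G$ have the same null space, hence the same row space. Thus $G_k^{u,2}(\lambda)$ has row space $V_k(\lambda)$. The stacked matrix then has row space $V_3(\lambda)+V_4(\lambda)$, the span of the $\bs b_m(\lambda)'$ with $m\in S_3\cup S_4$. As the $\bs b_m(\lambda)$ are linearly independent, we have proved the following.

\begin{proposition}[{\citealp[Proposition 3.1]{cabello}}]\label{prop:main}
Suppose that \eqref{eq:model}, \eqref{eq:roots} and Assumption \ref{as:shocks} hold. Then, for every $\lambda\in[-\pi,\pi]$ and every choice of frequencies adding up to $-\lambda$,
\begin{align*}
\rank G_3^{u,2}(\lambda)&=\rank(\mathbf v_3'\mathbf v_3)=d_3,\\
\rank G_4^{u,2}(\lambda)&=\rank(\mathbf v_4'\mathbf v_4)=d_4,\\
\rank G_{34}^{u,2}(\lambda)&=d_{34}.
\end{align*}
\end{proposition}

Equation \eqref{eq:span} explains the result: the spectrum of order $k$ contains the response to a shock in its row space exactly when that shock has a nonzero cumulant of order $k$. Only \eqref{eq:filters} was used, so the same ranks are obtained from $\bs y_t$ itself, or from the errors of any VARMA filter without unit roots, correctly specified or not. If the structural model is fundamental, then $\bs\delta=\bs B$ and only $\bs h=\bs 0$ contributes to $G_k^u$. The $\bs b_m$ are then the columns of $\bs B$, and we recover the rank characterization of \citet{guay}.

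\section{Comparison and an Illustrative Example}

Nothing in this section is needed for Proposition \ref{prop:main}.

\subsection{The All-pass Argument}

Let $\bs\Omega=\E\bs u_t\bs u_t'$. \citet[equations (3.6)--(3.8)]{cabello} starts from the closed form of the spectrum, factors $G_k^u$ through Kronecker products, and deduces the rank from the assertion that $G_k^{u,2}(\lambda)$ equals
\begin{equation}\label{eq:old}
\bs\delta(e^{i\lambda})\big(\mathbf v_k'\bs\Omega^{\otimes n}\mathbf v_k\big)\bs\delta(e^{-i\lambda})' .
\end{equation}
That step replaces $\bs\delta^*\bs\delta$ by $\bs\Omega$, whereas the all-pass property says that $\bs\delta\bs\delta^*=\bs\Omega$. The replacement is valid when $\bs\Omega=\bs I_d$, but not in general. The argument can be mended by reading the rank directly from the Kronecker factorization. It then still rests on the closed form of the spectrum, on its reshaping, and on the invertibility of a Kronecker product. Section 3.2 replaces all three by the shift of an index in \eqref{eq:rowop} and the single sum in \eqref{eq:onerow}.

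The proposition also holds if \eqref{eq:old} is taken as the \emph{definition} of $G_k^{u,2}(\lambda)$. That matrix is $M^*M$ for $M=(\bs\Omega^{\otimes n})^{1/2}\mathbf v_k\bs\delta(e^{-i\lambda})'$. The first factor is invertible, and the nonzero rows of $\mathbf v_k\bs\delta(e^{-i\lambda})'$ are the vectors \eqref{eq:onerow} with $m\in S_k$. So the row space is again $V_k(\lambda)$.

\subsection{A Bivariate Non-invertible Model}

Let $\varepsilon_{1,t}$ have skewness $\kappa\neq0$, let $\varepsilon_{2,t}$ be Gaussian, and take $\bs\Phi=\tilde{\bs\Phi}=\bs I_2$ with
\[
\bs\Theta(z)=\begin{bmatrix}1-2z&2z\\0&1\end{bmatrix},\qquad
\bs B=\begin{bmatrix}2&0\\1&-1\end{bmatrix},\qquad
\tilde{\bs\Theta}(z)=\begin{bmatrix}1-z/2&z/2\\0&1\end{bmatrix}.
\]
Then
\[
\bs\delta(z)=\begin{bmatrix}\beta(z)+1&\beta(z)-1\\1&-1\end{bmatrix},
\qquad \beta(z)=\frac{1-2z}{1-z/2}.
\]
On the unit circle $|\beta|=2$, so $\bs\delta\bs\delta^*$ is the constant matrix $\bs\Omega=\left[\begin{smallmatrix}10&2\\2&2\end{smallmatrix}\right]$. Thus $\bs u_t$ is white noise and $\tilde{\bs\Theta}$ is indeed the fundamental polynomial.

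By \eqref{eq:rowop} and \eqref{eq:onerow}, row $(a_1,a_2)$ of $G_3^u$ is $\kappa\,[\bs b_1(\lambda_1)]_{a_1}[\bs b_1(\lambda_2)]_{a_2}\,\bs b_1(\lambda)'$. Therefore
\[
G_3^{u,2}(\lambda)=\kappa^2\,\|\bs b_1(\lambda_1)\|^2\,\|\bs b_1(\lambda_2)\|^2\;\overline{\bs b_1(\lambda)}\,\bs b_1(\lambda)' .
\]
Here $\bs b_1(0)=(-1,1)'$ and $\bs b_1(\pm\pi)=(3,1)'$. The choices $(\lambda_1,\lambda_2)=(0,0)$ and $(\pi,-\pi)$ both give $\lambda=0$, yet the scalar factor is $4\kappa^2$ for the first and $100\kappa^2$ for the second. Expression \eqref{eq:old} would give $100\kappa^2$ for both. The matrix thus depends on more than $\lambda$, while its rank is always $d_3=1$.

\subsection{Rank of the Real Part}

The test in \citet[Section 4.1]{cabello} is applied to $\Real G_k^{u,2}(\lambda)$, and he observes that taking real parts may raise the rank. The row space shows by how much. We have $2\Real G_k^{u,2}(\lambda)=M^*M$, where $M$ now stacks $G_k^u$ on its complex conjugate. By \eqref{eq:span}, $\row(M)=V_k(\lambda)+\overline{V_k(\lambda)}$, which proves the next result.

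\begin{corollary}
Under the conditions of Proposition \ref{prop:main},
\[
\rank\Real G_k^{u,2}(\lambda)=\dim\big(V_k(\lambda)+\overline{V_k(\lambda)}\big).
\]
This number lies between $d_k$ and $\min\{d,2d_k\}$. It equals $d_k$ whenever the $\bs b_m(\lambda)$ are real, in particular at $\lambda\in\{0,\pm\pi\}$.
\end{corollary}

In the example, $\beta$ is injective and has real coefficients, so $\beta(e^{-i\lambda})$ is real only for $\lambda\in\{0,\pm\pi\}$. At all other frequencies, $\bs b_1(\lambda)=(\beta(e^{-i\lambda})+1,\,1)'$ and its conjugate are linearly independent. There the real part has rank two, although only one shock is non-Gaussian.

\section{Concluding Remarks}

The rank characterization of the non-Gaussian dimension rests on two facts: the shocks are independent, and the shocks and the RF errors are summable filters of each other. Whiteness of the errors, the location of the roots and the explicit form of the spectra play no role. Our results concern population matrices, and we have not revisited the sampling theory or the bootstrap in \citet{cabello}. They do indicate that, at frequencies other than $0$ and $\pm\pi$, a test of the non-Gaussian dimension should use the complex matrix rather than its real part.

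\end{document}
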